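# The Round Complexity of Distributed Multi-Task Learning for Every Task Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed multi-task relationship learning couples the models of $m$ workers through a task covariance $\Sigma$. Liu, Pan and Ho bounded the number of communication rounds needed to fit these models in terms of the absolute row sums of $\Sigma$. We determine how far their bounds can be improved, separately for every $\Sigma$. For $(1/\mu)$-smooth losses and regularization weight $\lambda$, the optimal error decays by exactly $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ per round, where $\kappa$ is the condition number of $\Sigma/\lambda+\mu I$ after the best diagonal scaling. The lower bound covers all randomized protocols that send $o(d^2)$ bits in dimension $d$. For Lipschitz losses we give a characterization that is tight up to a doubly logarithmic factor and an additive logarithm. We also show that the largest canonical correlation between two groups of tasks determines $\sqrt\kappa$ within a factor $\pi/2$, and that this factor is sharp.

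## 1 Introduction

When related tasks are stored on different machines, exploiting their relationships requires communication. The DMTRL framework of Liu, Pan and Ho [1] describes these relationships by a covariance matrix $\Sigma=(\sigma_{ii'})$, whose entries may have either sign. The server updates $\Sigma$ cheaply. Nearly all communication occurs in the $W$-step, which fits the models with $\Sigma$ fixed.

A distinctive part of [1] is its study of how $\Sigma$ affects this step. Put $\rho=\max_i\sum_{i'}|\sigma_{ii'}|/\sigma_{ii}$. Up to logarithms, their Theorems 8 and 9 and Lemma 10 give

$$
1+\frac{\rho\max_i\sigma_{ii}}{\lambda\mu}\qquad\text{and}\qquad 1+\frac{L^2\rho}{\lambda\epsilon}\tag{1}
$$

rounds for $(1/\mu)$-smooth and $L$-Lipschitz losses, respectively. The authors read this as evidence that stronger correlation slows convergence. Upper bounds cannot settle that question, and a lower bound for one bad covariance says nothing about the covariance at hand. We therefore construct hard data for *each* given $\Sigma$.

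We make three contributions.

- **The exact rate for smooth losses.** Let $\kappa$ be the best diagonally scaled condition number of $\Sigma/\lambda+\mu I$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If the optimal value is at most $\Delta$, the optimal number of rounds for accuracy $\epsilon$ is
$$\frac{\ln(\Delta/\epsilon)}{2\ln(1/q)}\pm O(\sqrt\kappa),$$
with an absolute implied constant (Theorem 6). The form of the messages and the local computation are unrestricted.
- **A characterization for Lipschitz losses.** The same condition number governs this case, once it is minimized over the ways of dividing a smoothing budget among the tasks (Theorem 7).
- **The effect of task relationships.** Canonical correlation determines $\sqrt\kappa$ within the sharp factor $\pi/2$ (Theorem 8). Sharpness shows that reductions to two parties cannot give the exact rate. In contrast, covariances with the same absolute entries can have arbitrarily different complexities.

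## 2 Related Work

**Distributed multi-task learning.** Smith et al. [2] adapt the primal-dual approach to unreliable workers. Wang et al. [3] give accelerated methods for graph regularizers, so a square-root improvement of (1) is to be expected. The closest lower bound we know is that of Hanzely et al. [4]. It treats one relationship structure, a penalty on deviations from the mean model. It assumes that iterates lie in the span of oracle answers, and it is tight up to a constant factor. Our bound treats every covariance, has the exact leading constant, and needs no span assumption.

**Communication lower bounds.** Arjevani and Shamir [5] prove multi-round bounds for learning a common model under a structural assumption, and an unrestricted $\Omega(d^2)$-bit bound for one round. Both [4] and [5] divide a chain of quadratic terms between two groups of machines. Our chain is built from a semidefinite certificate, and every link can involve all workers. Our information argument borrows round-by-round exposure from pointer chasing [6], and is related to the likelihood recursions for planted eigenvectors in [7].

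**Operator splitting.** Giselsson and Boyd [8] prove the contraction factor $q$ for Peaceman–Rachford splitting, optimize it over diagonal metrics, and show tightness for that algorithm. Our protocol applies their method and adds averaging. For Lipschitz losses we combine it with decreasing smoothing, as in [9]. The main new statement is that no other protocol has a better rate.

**Diagonal scaling.** Optimality conditions for diagonal scaling, and its comparison with sign changes, are classical [10, 11]. The exactness of scaling against time-varying uncertainty in robust control [12] is an analogue of our main theorem. Tselishchev [13] compares rescaling with sign changes for general frames, with constant 2, by the argument behind the little Grothendieck inequality. Theorem 8 uses the Gaussian form of that argument.

**Notation.** The columns of $B\in\mathbb R^{d\times m}$ are $b_i$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|B|_A^2=\operatorname{tr}(BAB^T)$. A diagonal matrix $D$ has entries $D_i$.

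## 3 Problem Statement

Let $\Sigma\succeq0$ have trace one and positive diagonal, and put $S=\Sigma/\lambda$. The $W$-step minimizes

$$
P(W)=\sum_{i=1}^m f_i(w_i)+\tfrac12|W|^2_{S^{-1}},\qquad f_i(w)=\frac1{n_i}\sum_{j=1}^{n_i}\ell^i_j(\langle w,x^i_j\rangle).
$$

If $S$ is singular, the regularizer equals $\frac12|A|_S^2$ when $W=AS$ and is infinite otherwise. The losses are convex and nonnegative, and they include the labels. We normalize by

$$
\frac1{n_i}\sum_jx^i_j(x^i_j)^T\preceq I,\qquad P^*:=\min P\le\Delta.\tag{2}
$$

The first condition gives $n_i\pi_i\le\sigma_{ii}$ for the data parameter $\pi_i$ of [1], which yields (1). The assumption $\ell^i_j(0)\le1$ of [1] gives the second with $\Delta=m$.

In the *smooth class*, each $\ell^i_j$ is $(1/\mu_i)$-smooth for a given $\mu_i>0$. In the *Lipschitz class*, each is $L$-Lipschitz. Only worker $i$ sees the data of task $i$. The matrix $S$ and the class parameters are public.

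**Definition 1** (Protocol). In each round, the workers simultaneously broadcast bit strings of prescribed lengths. Each string is an arbitrary measurable function of the sender's data, the earlier messages and random coins. After the last round, the server computes $W$ from the transcript and the coins.

A parameter server holds no data, so the workers can simulate its replies.

**Definition 2** (Round complexity). $T^*(\epsilon)$ is the least $T$ for which there are $T$-round protocols, one for each $d$, that send $o(d^2)$ bits in total and achieve $P(W)-P^*\le\epsilon$ with probability at least $1/2$ on every instance of the class.

For least squares, $O(d^2)$ bits suffice in one round, since each worker can send its rounded quadratic. Our upper bounds use $O(d)$ bits.

## 4 Dual Form and Scaling Certificates

The negative dual objective is $h(B)=\sum_if_i^*(-b_i)+\frac12|B|_S^2$, and Fenchel duality gives $\min h=-P^*$. In the smooth class, $g_i(b)=f_i^*(-b)-\frac{\mu_i}2|b|^2$ is convex. With $g(B)=\sum_i g_i(b_i)$, we have

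$$
h(B)=g(B)+\tfrac12|B|_M^2,\qquad M=S+N,\qquad N=\operatorname{diag}(\mu_1,\dots,\mu_m).
$$

We also allow $\mu_i=0$, provided $M\succ0$.

**Lemma 1.** *For every $V$, the point $W=-VM^{-1}S$ satisfies $P(W)\le g^*(V)+\frac12|V|^2_{M^{-1}}$.*

Let $r\ge1$ be the least number for which a positive diagonal $D$ satisfies

$$
D/r\preceq M\preceq rD,\qquad\text{and put}\qquad\kappa(M)=r^2,\qquad q=\frac{r-1}{r+1}.\tag{3}
$$

Set $\kappa(M)=\infty$ for singular $M$. We often use $2/r\le\ln(1/q)\le2/(r-1)$. For Lipschitz losses we need

$$
\kappa_\delta=\min\{\kappa(S+N):N\succeq0\text{ diagonal},\ \operatorname{tr}N\le\delta\},\qquad\delta>0.
$$

These minima are attained by compactness, since $M_{ii}/r\le D_i\le rM_{ii}$ and $S_{ii}>0$.

**Lemma 2.** *Let $N$ minimize $\kappa(S+N)$ over a compact convex set $\mathcal N$ of nonnegative diagonal matrices. Suppose $1<\kappa(M)<\infty$ for $M=S+N$, and let $D,r$ be as in (3). Then there are nonzero $X,Y\succeq0$ with a common diagonal $(s_i^2)$ such that*

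$$MX=rDX,\qquad MY=DY/r,\qquad\langle N,X\rangle=\max_{N'\in\mathcal N}\langle N',X\rangle.$$

Write $X$ and $Y$ as the Gram matrices of $(s_i\hat x_i)$ and $(s_i\hat y_i)$, with unit vectors $\hat x_i\in\mathbb R^m\oplus0$ and $\hat y_i\in0\oplus\mathbb R^m$. Define orthonormal pairs

$$p_i=(\hat y_i-\hat x_i)/\sqrt2,\qquad p_i'=(\hat y_i+\hat x_i)/\sqrt2.$$

Lemma 2 gives $\sum_{i'}M_{ii'}s_{i'}\hat x_{i'}=rD_is_i\hat x_i$, and the same identity for $\hat y$ with $1/r$ in place of $r$. Since $r=(1+q)/(1-q)$, it follows that

$$
\sum_{i'}M_{ii'}s_{i'}(p'_{i'}+qp_{i'})=D_is_i(p_i'-qp_i).\tag{4}
$$

This identity turns the certificate into a hard dataset.

## 5 The Proposed Constructions

### 5.1 The Hard Instance

Fix a length $n$, a number $\beta\in(0,1)$ and an even $d$. Let $G_0,\dots,G_n\in\mathbb R^{d\times2m}$ have independent standard Gaussian entries, and put

$$
u_{ij}=G_{j-1}p_i/\sqrt d,\qquad u'_{ij}=G_jp_i'/\sqrt d,\qquad\zeta_{ij}=\sqrt d\,(u_{ij},u_{ij}').
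$$

For fixed $i$, the vectors $\zeta_{i1},\dots,\zeta_{in}\in\mathbb R^{2d}$ are independent standard Gaussians, because $p_i\perp p_i'$.

Let $\nu$ be the conjugation-invariant probability measure on symmetric orthogonal $d\times d$ matrices of trace zero. For such a matrix $J$, let

$$
\Lambda(J,(x,y))=(1-\beta^2)^{-d/2}\exp\frac{2\beta\langle Jx,y\rangle-\beta^2(|x|^2+|y|^2)}{2(1-\beta^2)}.
$$

This is the density, relative to the standard Gaussian, of the centered Gaussian with covariance $\left(\begin{smallmatrix}I&\beta J\\\beta J&I\end{smallmatrix}\right)$. For $0\le t\le n$, define the probability measure

$$
\nu_i^t(dJ)=\frac1{\mathcal Z_i^t}\prod_{j\le t}\Lambda(J,\zeta_{ij})\,\nu(dJ).
$$

Given $G$, draw $J_i\sim\nu_i^n$ independently. Call the joint law $\mathbb P$.

When $\beta$ is near one, $J_i$ nearly swaps $u_{ij}$ and $u'_{ij}$. A worker who knows $G_{j-1}$ can thus approximate $G_jp_i'$. To advance again it needs the independent vector $G_jp_i$, for which it must wait for the other workers.

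Let $\Pi_i=(I+J_i)/2$, and let $\Pi_0$ project onto the orthogonal complement of the columns of $G_0$. Put

$$
a_i=(D_i+\mu_i)s_iu_{i1},\qquad H_i(t)=\max_{|\alpha|\le L}\big(\alpha t-\tfrac{\mu_i}2\alpha^2\big).
$$

For the smooth class take $L=\infty$, which gives the squared loss. For finite $L$, the loss $H_i$ is a Huber or absolute loss.

Choose an orthonormal basis of $\operatorname{range}\Pi_i$ as a measurable function of $J_i$. Let $\xi$ run over its signed sums; a four-wise independent family of signs suffices. For each $\xi$, task $i$ has an example with feature $\Pi_0\xi$ and label $\langle\xi,a_i\rangle$, and $H_i$ is applied to the residual. Thus

$$
f_i(w)=\psi_i\big(\Pi_i(\Pi_0w-a_i)\big),\qquad\psi_i(v)=\mathbb E_\xi H_i(\langle\xi,v\rangle).\tag{5}
$$

The second moment of the features is $\Pi_0\Pi_i\Pi_0\preceq I$. The dataset of task $i$ is a function of $(G_0,J_i)$.

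### 5.2 The Matching Protocol

> **Algorithm 1.** *Input:* $D,r$ satisfying the inequalities in (3), a starting point $C^0$, and an integer $t\ge0$. Put $k=\lceil2r\rceil$.
>
> For $l=0,\dots,t+k-1$:
> 1. The server sets $Z^l=C^l(D-M)$ and sends $z_i^l$ to worker $i$.
> 2. Worker $i$ returns $b_i^l=\arg\min_b\{g_i(b)+\frac{D_i}2|b|^2-\langle z_i^l,b\rangle\}$.
> 3. The server sets $V^l=Z^l-B^lD$ and $C^{l+1}=(B^lD-V^l)(D+M)^{-1}$.
>
> *Output:* the averages $\bar B,\bar V$ over the last $k$ rounds, and $W=-\bar VM^{-1}S$.

Step 2 is the local subproblem of DMTRL, with its proximal coefficient $\rho\sigma_{ii}/\lambda$ changed to $D_i-\mu_i$. Step 3 replaces the scalar aggregation parameter by the matrix $2D(D+M)^{-1}$.

## 6 Complexity Analysis

We first limit what a protocol can learn about the chain, and then derive the round complexity. Most proofs are in the Appendix.

### 6.1 Progress of a Single Round

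**Lemma 3.** *Fix $n>T\ge0$, $\beta\in(0,1)$ and $\gamma>0$. There is $c>0$ such that the following hold under $\mathbb P$ for all large even $d$.*

*(a) $\mathbb E|J_iu_{ij}-u'_{ij}|^2\le3(1-\beta)$ for all $i$ and $1\le j\le n$.*

*(b) Give worker $i$ the input $(G_0,J_i)$. If a $T$-round protocol sends at most $cd^2$ bits and outputs a unit vector $v$, then $\mathbb E|G_j^Tv|^2\le\gamma d$ for $T<j\le n$.*

Each round therefore uncovers at most one level of the chain. By (4), the weight of the solution on successive levels decays by the factor $q$. Rescale the certificate so that $\frac12\sum_i(D_i+\mu_i)s_i^2$ equals a prescribed $\Delta_0>0$.

**Lemma 4.** *Suppose that either $L=\infty$ and $\theta=0$, or $0<\theta\le\frac14$ and $2s_i^2/(1-q^2)<\theta L^2/6$ for all $i$. For every $T$ and $\gamma>0$ there are $n,\beta$ and $c>0$ with the following property. For all large even $d$, every $T$-round protocol sending at most $cd^2$ bits satisfies, with probability at least $1-\gamma$ on the instance (5),*

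$$
P^*\le\Delta_0+\gamma,\qquad P(W)-P^*\ge\Delta_0\Big(\frac{q^{2T+1}}{1+q}-\frac\theta{1-\theta}\Big)-\gamma.
$$

**Lemma 5.** *If every $g_i$ is convex, Algorithm 1 achieves*

$$P(W)+h(\bar B)\le(1-1/r)^2q^{2t}\big(h(C^0)-\min h\big).$$

### 6.2 Optimal Round Complexity

**Theorem 6** (Smooth losses). *Let $\Sigma$ be any non-diagonal task covariance, and define $\kappa,q$ by (3) for $M=\Sigma/\lambda+\operatorname{diag}(\mu_i)$. For $0<\epsilon<\Delta/2$,*

$$
\frac{\ln(\Delta/2\epsilon)}{2\ln(1/q)}-\frac12\;<\;T^*(\epsilon)\;\le\;\frac{\ln(\Delta/\epsilon)}{2\ln(1/q)}+2\sqrt\kappa+2.
$$

*The lower bound holds already for least squares. A protocol whose number of rounds is at most the left side needs $\Omega(d^2)$ bits.*

The two sides differ by at most $5\sqrt\kappa$, whatever the accuracy. For diagonal $\Sigma$ the tasks decouple and one round suffices.

**Theorem 7** (Lipschitz losses). *Let $K=\lceil\log_2(\Delta/\epsilon)\rceil\ge10$ and $r_k=\sqrt{\kappa_{2^k\epsilon/L^2}}$. For every $\Sigma$,*

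$$
\max_{10\le k\le K}\frac{(k-9)(r_k-1)}{12}-\frac12\;\le\;T^*(\epsilon)\;\le\;5\sum_{k=0}^Kr_k.
$$

*The right side is $O(T^*(\epsilon)\log K+K)$. If $\Sigma$ is singular, then $\alpha_S=\lim_{\delta\to0}\delta\kappa_\delta$ exists and is positive, and $T^*(\epsilon)=\Theta(L\sqrt{\alpha_S/\epsilon})$ for all sufficiently small $\epsilon$. The implied constants are absolute.*

To compare with (1), note that $\Sigma\preceq\rho\operatorname{diag}(\Sigma)$ by diagonal dominance. Hence $\kappa\le1+\rho\max_i\sigma_{ii}/(\lambda\mu_i)$. The choice $N=\delta\operatorname{diag}(\Sigma)$ likewise gives $\kappa_\delta\le1+\rho/(\lambda\delta)$. Up to logarithms, both bounds in (1) can therefore always be replaced by their square roots. Section 7 shows that the gain can be much larger.

### 6.3 Effect of Task Relationships on the Optimal Rate

Regard $M$ as the covariance of $m$ random variables. The largest canonical correlation between two disjoint groups of them is

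$$
c_*=\max\Big\{\frac{u^TMv}{\sqrt{u^TMu\;v^TMv}}:u,v\ne0\text{ have disjoint supports}\Big\}.
$$

Put $\chi=(1+c_*)/(1-c_*)$.

**Theorem 8.** *For every $M\succ0$ with $m\ge2$, we have $\sqrt\chi\le\sqrt{\kappa(M)}\le\frac\pi2\sqrt\chi$. No constant smaller than $\pi/2$ works for all $M$.*

*Proof of the inequalities.* Let $\Gamma$ range over diagonal sign matrices. Splitting a vector according to the signs of $\Gamma$ shows that

$$
\chi=\max_{\Gamma,\,v\neq0}\frac{v^T\Gamma M\Gamma v}{v^TMv}.\tag{6}
$$

Since $\Gamma D\Gamma=D$, (3) gives $\chi\le\kappa$.

For the converse, assume $\kappa>1$ and take the certificate of Lemma 2 with $\mathcal N$ a singleton. For a standard Gaussian $z\in\mathbb R^{2m}$, set

$$v_i=s_i\langle\hat y_i,z\rangle,\qquad\Gamma_{ii}=\operatorname{sgn}\langle\hat y_i,z\rangle\operatorname{sgn}\langle\hat x_i,z\rangle.$$

Then $\mathbb Evv^T=Y$ and $\mathbb E[(\Gamma v)_iz]=\frac2\pi s_i\hat x_i$. Bessel's inequality gives $\mathbb E(\Gamma v)(\Gamma v)^T\succeq\frac4{\pi^2}X$. By (6), $\frac4{\pi^2}\langle M,X\rangle\le\chi\langle M,Y\rangle$. Finally, Lemma 2 gives $\langle M,X\rangle=\kappa\langle M,Y\rangle>0$. ∎

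Suppose the tasks are pooled on two machines in any way, and let $M_0$ be the corresponding block-diagonal part of $M$. Then $(1-c_*)M_0\preceq M\preceq(1+c_*)M_0$. Algorithm 1 and its proof apply with the block-diagonal matrix $D=\sqrt{1-c_*^2}\,M_0$ and $r=\sqrt\chi$. By sharpness, there are covariances for which the full problem needs almost $\pi/2$ times as many rounds as *every* such two-party problem.

## 7 Examples

If nonzero $X,Y\succeq0$ have equal diagonals, then (3) gives $\kappa\ge\langle M,X\rangle/\langle M,Y\rangle$. So $\kappa$ is the ordinary condition number whenever the two extreme eigenprojections of $M$ have constant diagonals.

Let $\Sigma=R/m$ for a correlation matrix $R$, let $\mu_i=\mu$, and put $\omega=\lambda\mu m$. The smooth bound in (1) is then $1+\rho/\omega$. Below, $U$ is an orthogonal $\frac m2\times\frac m2$ matrix with entries $\pm\sqrt{2/m}$.

| Correlation matrix $R$ | $\rho$ | $\kappa$ |
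|---|---|---|
| All-ones diagonal blocks of size $k\ge2$ | $k$ | $1+k/\omega$ |
| All correlations $-1/(m-1)$ | $2$ | $1+\frac m{(m-1)\omega}$ |
| All correlations $+1/(m-1)$, $m\ge3$ | $2$ | at most $4$ |
| $I+\frac12\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$ | $1+\sqrt{m/8}$ | at most $3$ |

The first row shows that the square root is the best improvement expressible in the parameters of [1]. The next two rows have identical absolute entries. As $\omega\to0$, one needs order $\omega^{-1/2}\log(\Delta/\epsilon)$ rounds and the other only $O(\log(\Delta/\epsilon))$. In the last row $\rho$ is unbounded, yet the problem stays easy.

The regularizer $\frac a2|W|^2+\frac b2\sum_i|w_i-\bar w|^2$ is the ridge form of the model in [4]. Its exact rate is given by $\kappa=(a^{-1}+\mu)/((a+b)^{-1}+\mu)$.

## 8 Conclusion and Future Work

For every task covariance, one semidefinite certificate proves that a diagonal metric is optimal and also yields data on which no protocol with $o(d^2)$ bits has a better rate.

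Like the rates in [1], our results concern the $W$-step. The lower bounds fix $\Sigma$ and $T$ before letting $d$ grow, and the constant in $\Omega(d^2)$ depends on both. They use the second-moment normalization (2), and we do not claim them for features of norm at most one. Two questions remain open: closing the gap in Theorem 7, and finding the exact rate when $d$ is comparable to $m$.

# Appendix

## A Technical Lemmas

In this section and in B.3, constants may depend on $m,n,\beta$, but not on $d$ or the protocol. We use three standard facts.

- **(F1) Donsker–Varadhan inequality.** $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f$.
- **(F2) Concentration** [14, Chapter 5]. If $F$ is $\ell$-Lipschitz on $SO(d)$ in the Frobenius norm and $d\ge3$, then under Haar measure $\Pr(F\ge\mathbb EF+t)\le e^{-c_0dt^2/\ell^2}$, with $c_0>0$ absolute.
- **(F3) Asymptotic freeness** [15]. For independent $J,J'\sim\nu$ and each fixed $k\ge1$, $\mathbb E\operatorname{tr}((JJ')^k)=o(d)$.

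**Lemma 9.** *Under $\mathbb P$, we have $\mathbb E\ln\mathcal Z_i^t\le0$ for all $t$, and $\mathbb E\ln\mathcal Z_i^n\ge-O(\sqrt d)$.*

*Proof.* The first claim follows from $\mathbb E\mathcal Z_i^t=1$ and Jensen's inequality.

For the second, view $\zeta=(\zeta_{ij})_j$ as a $d\times2n$ matrix and write $\mathcal Z(\zeta)=\mathcal Z_i^n$. Let $\tilde{\mathbb P}$ first draw $J\sim\nu$, and then draw the $\zeta_{ij}$ independently with density $\Lambda(J,\cdot)$. The marginal density of $\zeta$ relative to the standard Gaussian is $\mathcal Z$, so $\tilde{\mathbb E}\ln\mathcal Z\ge0$.

The function $\mathcal Z$ is invariant under $\zeta\mapsto O\zeta$ for orthogonal $O$. It is therefore constant on the matrices $\sqrt d\,U$ with $U^TU=I$. The formula for $\Lambda$ also gives

$$|\ln\mathcal Z(\zeta)-\ln\mathcal Z(\zeta')|\le C|\zeta-\zeta'|(|\zeta|+|\zeta'|).$$

Under both laws, $\mathbb E|\zeta^T\zeta-dI|^2=O(d)$. For $\tilde{\mathbb P}$ this uses $\operatorname{tr}J=0$. The polar factor $U$ of $\zeta$ satisfies $|\zeta-\sqrt d\,U|\le|\zeta^T\zeta-dI|/\sqrt d$. By Cauchy–Schwarz, both expectations of $\ln\mathcal Z$ lie within $O(\sqrt d)$ of the same constant. ∎

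**Lemma 10.** *Put $F(J,J')=-\ln\det(I-\beta^2JJ')$. For standard Gaussian $\zeta$,*

$$\mathbb E\,\Lambda(J,\zeta)\Lambda(J',\zeta)=e^{F(J,J')},\qquad |F|\le Cd.$$

*For every $\eta>0$ there is $c_\eta>0$ such that $\nu\{J:F(J,J')>\eta d\}\le e^{-c_\eta d^2}$ for all $J'$ and all large even $d$.*

*Proof.* For symmetric $A,A'$ of norm less than one, Gaussian integration shows that the relative densities of $N(0,I+A)$ and $N(0,I+A')$ have inner product $\det(I-AA')^{-1/2}$. Here $AA'=\beta^2\operatorname{diag}(JJ',JJ')$, which gives the identity.

Next, $F=\sum_{k\ge1}\beta^{2k}\operatorname{tr}((JJ')^k)/k$, so $|F|\le Cd$. By invariance, the law of $F(\cdot,J')$ under $\nu$ does not depend on $J'$. Its mean is $o(d)$ by (F3) and dominated convergence.

Write $J=OJ_0O^T$ with $O$ Haar on $SO(d)$. On the operator-norm unit ball, the gradient of $F(\cdot,J')$ has Frobenius norm at most $\sqrt d/(1-\beta^2)$. Thus $F$ is $C\sqrt d$-Lipschitz in $O$, and (F2) gives the tail bound. ∎

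**Lemma 11.** *For $b,v\in\operatorname{range}\Pi_i$, we have $\psi_i(\mu_ib)\le\frac{\mu_i}2|b|^2$. Moreover,*

$$\psi_i(v)\ge|b||v|-\frac{\mu_i|b|^2}{2(1-\theta)}$$

*if $L=\infty$ and $\theta=0$, or if $0<\theta\le\frac14$ and $|b|^2\le\theta L^2/6$.*

*Proof.* The first claim follows from $H_i(\mu_it)\le\mu_it^2/2$ and $\mathbb E\xi\xi^T=\Pi_i$. The second is immediate when $L=\infty$ or $v=0$.

Otherwise, $y=\langle\xi,v\rangle/|v|$ has $\mathbb Ey^2=1$ and $\mathbb Ey^4\le3$. Hence $p=\mathbb E[y^2\mathbf 1\{y^2\le3/\theta\}]\ge1-\theta$. In the definition of $H_i$, choose $\alpha=|b|\,y\,\mathbf 1\{y^2\le3/\theta\}/p$. Then $\alpha^2\le\frac89L^2$, $\mathbb E\alpha y=|b|$ and $\mathbb E\alpha^2=|b|^2/p$. ∎

## B Technical Proofs

### B.1 Proof of Lemma 1

Put $A=-VM^{-1}$, so that $W=AS=-V-AN$. By biconjugation,

$$
\sum_if_i(w_i)=\sup_B\Big\{\langle B,V\rangle-g(B)+\langle B,AN\rangle-\tfrac12|B|_N^2\Big\}\le g^*(V)+\tfrac12|A|_N^2.
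$$

Add the regularizer $\frac12|A|_S^2$ and use $|A|_M=|V|_{M^{-1}}$. ∎

### B.2 Proof of Lemma 2

By minimality, no diagonal $D'$ and $N'\in\mathcal N$ make both $rD'-S-N'$ and $r(S+N')-D'$ positive definite. Separate this convex set of pairs from the open cone of positive definite pairs. We obtain $X,Y\succeq0$, not both zero, such that

$$
\langle X,rD'-S-N'\rangle+r\langle Y,r(S+N')-D'\rangle\le0
$$

for all diagonal $D'$ and all $N'\in\mathcal N$.

Since $D'$ is unrestricted, $X$ and $Y$ have equal diagonals, and so both are nonzero. At $(D,N)$ both terms are nonnegative, so both vanish. Positive semidefinite matrices with zero inner product have zero product, which gives the two matrix identities.

The left side equals $\langle r^2Y-X,S\rangle+(r^2-1)\langle X,N'\rangle$. It is maximized at $N'=N$, and $r>1$. ∎

### B.3 Proof of Lemma 3

**Part (a).** On $(\zeta,J_i)$, the divergence of $\mathbb P$ from the law $\tilde{\mathbb P}$ of Lemma 9 is $-\mathbb E\ln\mathcal Z_i^n=O(\sqrt d)$. Under $\tilde{\mathbb P}$, the variable $d|J_iu_{ij}-u'_{ij}|^2/(2(1-\beta))$ is chi-squared with $d$ degrees of freedom. Applying (F1) to one quarter of this variable gives

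$$\mathbb E|J_iu_{ij}-u'_{ij}|^2\le(1-\beta)(4\ln2+o(1)),$$

and $4\ln2<3$.

**Part (b).** Fix all coins. Our bounds will be uniform in them.

*Step 1: a likelihood ratio for each worker.* Given $G_0$, the inputs that produce a specified transcript form a product set. Let $\mathcal R_i^t$ be the set of $J_i$ for which worker $i$ would send its first $t$ observed messages, given $G_0$ and the messages of the earlier rounds. For $t=0$ this is the whole space. Define

$$
\phi_i^t=\mathbb E_{J\sim\nu_i^t(\cdot\mid\mathcal R_i^t)}\prod_{j>t}\Lambda(J,\zeta_{ij}),\qquad I_i^t=\mathbb E_{\mathbb P}\ln\phi_i^t.
$$

These expectations are finite because $|\ln\Lambda(J,\zeta)|\le C(d+|\zeta|^2)$. By Lemma 9, $I_i^0\le0$.

Let $\tau$ consist of the first $t_i$ messages of each worker $i$, where the $t_i$ differ by at most one. Let $\mathbb Q$ draw $G$ as before, and then draw $J_i\sim\nu_i^{t_i}$ independently. On $(G,\tau)$, the product structure gives

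$$
\frac{d\mathbb P}{d\mathbb Q}=\prod_i\frac{\nu_i^n(\mathcal R_i^{t_i})}{\nu_i^{t_i}(\mathcal R_i^{t_i})}=\prod_i\phi_i^{t_i}\frac{\mathcal Z_i^{t_i}}{\mathcal Z_i^n}.
$$

By Lemma 9, the two laws of $(G,\tau)$ therefore satisfy

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_iI_i^{t_i}+O(\sqrt d).\tag{7}
$$

*Step 2: a second moment.* Fix $i$, $1\le t\le T$ and $\eta>0$. Take $t_i=t$, and $t_{i'}=t-1$ for $i'\ne i$.

Under $\mathbb Q$, the inputs depend on $G$ only through $G_0,\dots,G_{t-1}$ and $G_tp_i'$. Since $p_i\perp p_i'$, the vectors $\zeta_{ij}$ with $j>t$ are independent of these variables and of $\tau$. Integrating them out with Lemma 10 gives

$$
\mathbb E_{\mathbb Q}(\phi_i^t)^2=\mathbb E\,e^{(n-t)F(J,J')}\le e^{n\eta d}+e^{Cd}\Pr\big(F(J,J')>\eta d\big).
$$

Here $(G,\tau)\sim\mathbb Q$, and $J,J'$ are conditionally independent with law $\nu_i^t(\cdot\mid\mathcal R_i^t)$.

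The event $\sum_{j\le t}|\zeta_{ij}|^2>d^{3/2}$ has probability at most $e^{Cd-d^{3/2}/4}$. Outside it, $d\nu_i^t/d\nu\le e^{Cd^{3/2}}$. By Lemma 10, the conditional probability that $F>\eta d$ is then at most

$$e^{Cd^{3/2}-c_\eta d^2}\big/\nu_i^t(\mathcal R_i^t).$$

Summing over transcripts gives

$$
\mathbb E_{\mathbb Q}\big[1/\nu_i^t(\mathcal R_i^t)\,\big|\,G\big]\le\sum_\tau\prod_{i'\ne i}\nu_{i'}^{t-1}(\mathcal R_{i'}^{t-1})\le2^{cd^2}.
$$

Choose $c=c_\eta$. Since $\ln2<1$, we obtain $\mathbb E_{\mathbb Q}(\phi_i^t)^2\le e^{n\eta d}+1$ for large $d$.

*Step 3: induction over rounds.* Apply (F1) to $2\ln\phi_i^t$ and use (7):

$$
2I_i^t\le I_i^t+\sum_{i'\ne i}I_{i'}^{t-1}+n\eta d+O(\sqrt d).
$$

By induction, $I_i^t\le m^tn\eta d+O(\sqrt d)$.

Finally, take $t_i=T$ for every $i$. Under the resulting $\mathbb Q$, each $G_j$ with $j>T$ is independent of $v$. So $|G_j^Tv|^2$ is chi-squared with $2m$ degrees of freedom. By (F1) and (7),

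$$
\tfrac14\mathbb E_{\mathbb P}|G_j^Tv|^2\le m^{T+1}n\eta d+O(\sqrt d).
$$

Choosing $\eta$ small completes the proof. ∎

### B.4 Proof of Lemma 4

Below, $\approx$ and $o(1)$ denote errors that are arbitrarily small with probability arbitrarily close to one. To achieve this, choose $n$ large, then $\beta$ near one, then $c$ small, and finally $d$ large. The columns of $[G_0,\dots,G_n]/\sqrt d$ are orthonormal up to such errors.

*Step 1: a nearly optimal point.* Define

$$b_i=s_i\sum_{j=1}^nq^{j-1}G_j(p_i'+qp_i)/\sqrt d,\qquad W^\circ=BS=BM-BN.$$

Use (4), shift the summation index, and drop a term of order $q^n$. This gives

$$
b_i+s_iu_{i1}\approx s_i\sum_{j=1}^nq^{j-1}(u'_{ij}+u_{ij}),\qquad
(BM)_i-D_is_iu_{i1}\approx D_is_i\sum_{j=1}^nq^{j-1}(u'_{ij}-u_{ij}).
$$

By Lemma 3(a), $\Pi_i$ nearly fixes the first vector and nearly annihilates the second. Put $\tilde b_i=\Pi_i(b_i+s_iu_{i1})$. The vector $w_i^\circ-a_i$ is the second vector minus $\mu_i$ times the first, and $\Pi_0B\approx B$. Hence

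$$
\Pi_i(\Pi_0w_i^\circ-a_i)\approx-\mu_i\tilde b_i,\qquad\Pi_0\tilde b_i\approx b_i,\qquad|\tilde b_i|^2\approx\frac{2s_i^2}{1-q^2}.\tag{8}
$$

Let $A_D=\sum_iD_is_i^2$ and $A_N=\sum_i\mu_is_i^2$. Then $A_D+A_N=2\Delta_0$ and $A_N=\langle N,Y\rangle\le\langle M,Y\rangle=A_D/r$. By (4), $|B|_M^2\approx A_D$. Also $|B|_N^2\approx\frac{1+q^2}{1-q^2}A_N=\frac{r+1/r}2A_N$. Therefore

$$
\tfrac12|B|_S^2\approx\Delta_1:=\frac{A_D}2-\frac{r+1/r}4A_N\ge\frac{1-r^{-2}}4A_D\ge\frac q{1+q}\Delta_0,\tag{9}
$$

and

$$
\Delta_1+\frac{A_N}{1-q^2}=\Delta_0.\tag{10}
$$

The function $\psi_i$ is Lipschitz on bounded sets, uniformly in $d$. So (8), (10) and Lemma 11 give $P^*\le P(W^\circ)\le\Delta_0+o(1)$.

*Step 2: growth of the objective.* If $P(W)>2\Delta_0$, the claim already holds. Otherwise $|W|^2\le4\Delta_0\|S\|$. By Lemma 11 and (8),

$$
\begin{aligned}
f_i(w_i)&\ge-\langle\tilde b_i,\Pi_0w_i-a_i\rangle-\frac{\mu_i|\tilde b_i|^2}{2(1-\theta)}\\
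&\approx-\langle b_i,w_i-w_i^\circ\rangle+\Big(1-\frac\theta{1-\theta}\Big)\frac{\mu_is_i^2}{1-q^2}.
\end{aligned}
$$

Sum over $i$, and add the identity

$$\tfrac12|W|^2_{S^{-1}}=\tfrac12|B|_S^2+\langle B,W-W^\circ\rangle+\tfrac12|W-W^\circ|^2_{S^{-1}}.$$

Using (10), we obtain

$$
P(W)\ge\Delta_0-\frac\theta{1-\theta}\Delta_0+\tfrac12|W-W^\circ|^2_{S^{-1}}-o(1).\tag{11}
$$

*Step 3: the hidden tail.* Let $U$ project onto the span of the columns of $G_{T+1},\dots,G_n$. Apply Lemma 3(b) to the direction of each column of $W$. Since $W$ is bounded, $UW\approx0$. The geometric form of $B$ gives $|UB|_S^2\approx q^{2T}|B|_S^2$. Thus

$$
\tfrac12|W-W^\circ|^2_{S^{-1}}\ge\tfrac12|U(W-W^\circ)|^2_{S^{-1}}\approx q^{2T}\Delta_1.
$$

Combine this with (9), (11) and the bound on $P^*$. ∎

### B.5 Proof of Lemma 5

By Lemma 1, it suffices to bound

$$\mathcal G=g(\bar B)+g^*(\bar V)+\tfrac12|\bar B|_M^2+\tfrac12|\bar V|^2_{M^{-1}}.$$

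Multiply $B,C$ on the right by $D^{1/2}$, multiply $V,Z$ by $D^{-1/2}$, and replace $M$ by $D^{-1/2}MD^{-1/2}$. This change of variables preserves $\mathcal G$. It reduces the proof to $D=I$ and $I/r\preceq M\preceq rI$.

Let $B^*$ minimize $h$, so that $V^*=-B^*M\in\partial g(B^*)$. Put $\hat B=B-B^*$, $\hat C=C-B^*$, $\hat V=V-V^*$ and $\hat Z=\hat C(I-M)$. The updates give

$$\hat B^l+\hat V^l=\hat Z^l,\qquad\hat B^l-\hat V^l=\hat C^{l+1}(I+M).$$

Since $V^l\in\partial g(B^l)$, we have $\langle\hat B^l,\hat V^l\rangle\ge0$. Also $\|(I+M)^{-1}(I-M)\|\le q$. Consequently,

$$
|\hat Z^{l+1}|\le q|\hat Z^l|,\qquad|\hat Z^l|^2-|\hat Z^{l+1}|^2=4\langle\hat B^l,\hat V^l\rangle+4|\hat C^{l+1}|_M^2.\tag{12}
$$

Convexity and the Fenchel equality give $g(\bar B)+g^*(\bar V)\le\operatorname{avg}\langle B^l,V^l\rangle$, where averages run over $t\le l<t+k$. Expanding around $(B^*,V^*)$ gives

$$
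\mathcal G\le\operatorname{avg}\langle\hat B^l,\hat V^l\rangle+\tfrac12|\bar B-B^*|_M^2+\tfrac12|\bar V-V^*|^2_{M^{-1}}.
$$

Put $A=\operatorname{avg}\hat C^{l+1}$ and $E=(\hat Z^t-\hat Z^{t+k})/(2k)$. Telescoping the updates gives $\bar B-B^*=A+E$ and $\bar V-V^*=-AM+E$. The last two terms above are therefore at most $2|A|_M^2+|E|^2_{M+M^{-1}}$.

Since $M+M^{-1}\preceq kI$, convexity and (12) yield

$$
\mathcal G\le\frac{|\hat Z^t|^2-|\hat Z^{t+k}|^2}{2k}+\frac{|\hat Z^t|^2+|\hat Z^{t+k}|^2}{2k}\le\frac{q^{2t}|\hat Z^0|^2}{2r}.
$$

Finally, $|\hat Z^0|^2\le\frac{(r-1)^2}r|\hat C^0|_M^2$, and strong convexity gives $|\hat C^0|_M^2\le2(h(C^0)-\min h)$. ∎

### B.6 Proof of Theorem 6

*Lower bound.* If $T$ is at most the left side, then

$$\epsilon\le\Delta q^{2T+1}/2<\Delta q^{2T+1}/(1+q).$$

Apply Lemmas 2 and 4 with $\mathcal N=\{N\}$, $L=\infty$, $\Delta_0$ slightly below $\Delta$, and $\gamma<1/3$ small. With probability at least $1-\gamma$, the instance belongs to the class and the protocol fails. A valid protocol would succeed with probability at least $(1-\gamma)/2>\gamma$, which is a contradiction. Odd dimensions follow by adding a zero coordinate.

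*Upper bound.* The losses are nonnegative, so $h(0)\le0$ and $h(0)-\min h\le\Delta$. Apply Lemma 5 with $C^0=0$ and $t=\lceil\ln(\Delta/\epsilon)/(2\ln(1/q))\rceil$. The error is at most $(1-1/r)^2\epsilon<\epsilon$.

It remains to round the messages. By (12), the iterates are bounded independently of $d$ and of the instance. Each step is a Lipschitz map with a constant that is likewise uniform. A fixed ball in $\mathbb R^d$ has a net of any fixed precision with $2^{O(d)}$ points. Messages of $O(d)$ bits therefore make the perturbation of $\bar V$ arbitrarily small.

The output retains the form $AS$, and smoothness with nonnegativity gives $|\nabla f_i|^2\le2f_i/\mu_i$. So the change in $P$ is uniformly small, and the strict inequality absorbs it. ∎

### B.7 Proof of Theorem 7

*Lower bound.* Fix $10\le k\le K$ with $r=r_k>1$, and put $\delta=2^k\epsilon/L^2$. Suppose $T\le(k-9)(r-1)/12-1/2$.

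Apply Lemma 2 to the set defining $\kappa_\delta$. Its last conclusion gives $A_N=\delta\max_is_i^2$. Choose

$$\theta=q^{2T+1}/8,\qquad\Delta_0=\theta L^2\delta/16<\Delta.$$

By the deterministic relations in (9) and (10),

$$2s_i^2/(1-q^2)\le2\Delta_0/\delta=\theta L^2/8.$$

Thus Lemma 4 applies. For small $\gamma$, the error exceeds $\Delta_0q^{2T+1}/4=2^{k-9}q^{4T+2}\epsilon$. This exceeds $\epsilon$, because

$$(4T+2)\ln(1/q)\le\tfrac23(k-9)<(k-9)\ln2.$$

We conclude as in B.6.

*Upper bound.* Run stages $k=K,\dots,0$, starting from $C^0=0$. In stage $k$, let $N$ attain $\kappa_{2^k\epsilon/L^2}$. Replace $f_i$ by the function whose conjugate is $f_i^*+\frac{\mu_i}2|\cdot|^2$, and call the resulting objectives $P_k,h_k$. By (2), $f_i$ is $L$-Lipschitz, so $f_i^*$ is infinite outside the ball of radius $L$. Hence

$$P_k\ge P-2^{k-1}\epsilon,\qquad h\le h_k\le h+2^{k-1}\epsilon.$$

Suppose the stage starts with $h(C^0)-\min h\le2^{k+1}\epsilon$, as the first stage does. Then $h_k(C^0)-\min h_k\le5\cdot2^{k-1}\epsilon$. Run Algorithm 1 with $t=\lceil r_k/2\rceil$, so that $q^{2t}\le e^{-2}$. Lemma 5 gives

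$$P(W)+h(\bar B)\le(1+5e^{-2})2^{k-1}\epsilon<2^k\epsilon.$$

So $\bar B$ is a valid start for the next stage, and the last stage has error below $\epsilon$. Stage $k$ takes at most $5r_k$ rounds. Rounding works as in B.6, now using $|b_i|\le L$ and the Lipschitz property.

*Comparison of the bounds.* Multiplying $N$ by $a\in(0,1]$ multiplies $\kappa(S+N)$ by at most $1/a$, since $aM\preceq S+aN\preceq M$. Thus $\delta\kappa_\delta$ is nondecreasing, and $r_k\le\sqrt2\,r_{k+1}$. For $k\ge10$, the lower bound gives $r_k\le1+(12T^*+6)/(k-9)$. Summing yields $\sum_kr_k=O(T^*\log K+K)$.

If $S$ is singular, test (3) on a unit kernel vector. This gives $\delta\ge\min_iD_i/r\ge\min_iS_{ii}/r^2$, so $\alpha_S>0$. As $\epsilon\to0$, each $r_k\sqrt\epsilon/L$ tends to $2^{-k/2}\sqrt{\alpha_S}$. By monotonicity, these terms are bounded by a constant times $2^{-k/2}$ for $k\le K$. Dominated convergence in the upper bound, and the term $k=10$ in the lower bound, give the last claim. ∎

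### B.8 Sharpness in Theorem 8

Fix $\gamma>0$. For large $n$ there is a finite multiset $\mathcal X$ on the sphere of radius $\sqrt n$ in $\mathbb R^n$, invariant under signed permutations, such that

$$\operatorname{avg}_{x\in\mathcal X}|\langle a,x\rangle|\le\sqrt{2/\pi}+\gamma\qquad\text{for all unit }a.$$

Indeed, the spherical average tends to $\sqrt{2/\pi}$. A large sample satisfies the bound by the uniform law of large numbers, and symmetrizing the sample preserves it. By symmetry, $\mathcal X$ has mean zero and identity second moment.

Index the tasks by $(x,x')\in\mathcal X\times\mathcal X$. Let $E_+$ and $E_-$ project onto the linear functions of $x$ and of $x'$, respectively. Their ranges are orthogonal, and both have constant diagonal $n/m$. For every sign matrix $\Gamma$,

$$\|E_+\Gamma E_-\|\le\sup_{|a|=|a'|=1}\operatorname{avg}|\langle a,x\rangle||\langle a',x'\rangle|\le\big(\sqrt{2/\pi}+\gamma\big)^2.$$

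For $t>1$, take $M=t^2E_++t^{-2}E_-+(I-E_+-E_-)$. By the observation opening Section 7, $\sqrt{\kappa(M)}=t^2$. By (6),

$$\sqrt\chi=\max_\Gamma\|M^{1/2}\Gamma M^{-1/2}\|\le t^2\big(\sqrt{2/\pi}+\gamma\big)^2+O(t).$$

Letting $t\to\infty$ and then $\gamma\to0$ shows that $\sqrt{\kappa/\chi}$ approaches $\pi/2$. Every such $M$ has the form $\Sigma/\lambda+\mu I$: choose $0<\mu<\lambda_{\min}(M)$ and $\lambda=1/\operatorname{tr}(M-\mu I)$. ∎
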